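# Lower Bounds for the Separation-Preserving Transition of Clusterings in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** One separable clustering can be turned into another by small exchanges of items without giving up separability. Borgwardt, Happach and Zirkelbach achieve this by combining two walks, one at fixed sites and one along a linear motion of the sites. They ask for bounds on the number of steps that exploit the locations of items and sites. We show that both walks can be very long in the plane.

Their bound for the fixed-site walk is the number of feasible shapes. We prove that it is attained with equality when each of $k\ge3$ clusters is allowed two consecutive positive sizes: under a worst-case choice of improving steps, the walk visits every shape. The linear walk can require $n^{\Omega(\log n)}$ steps for $n$ items, however the steps are chosen. This holds even if the motion only stretches one axis and, for any fixed $\epsilon>0$, the cluster sizes may deviate by $n^{1-\epsilon}$ in total. Together with a recent bound for rotations, we obtain a dichotomy. For a fixed shape and planar target sites $t_i=As_i$, the worst-case number of breakpoints is superpolynomial if and only if $A$ has two distinct real eigenvalues. In three dimensions, stretching one axis reproduces every parametric assignment problem with a quadratic increase in size.

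## 1 Introduction

A clustering that is in use, such as an allocation of lots to farmers, can rarely be replaced all at once. Borgwardt et al. (2020) designed an algorithm that replaces it gradually and keeps all intermediate clusterings separable. Every step of such a transition has to be carried out in practice, so the number of steps is a basic measure of its quality.

We study how large this number can be. We first fix some terminology, and then describe the question, earlier work, and our contributions.

### 1.1 Separable Clusterings

Let $X\subset\mathbb R^d$ be a set of $n$ distinct *items*. A *clustering* is a partition $C=(C_1,\dots,C_k)$ of $X$, and its *shape* is $|C|=(|C_1|,\dots,|C_k|)$. The *value* of $C$ for *sites* $s=(s_1,\dots,s_k)$ in $\mathbb R^d$ is
$$\operatorname{val}(C,s)=\sum_{i=1}^k\sum_{x\in C_i}x^Ts_i .$$
Given bounds $\kappa^-\le\kappa^+$, we call a clustering and its shape *feasible* if $\kappa^-\le|C|\le\kappa^+$.

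**Definition 1 (LSA, Radial Clustering).** A clustering $C$ is a *(constrained) least-squares assignment*, or *LSA*, for $s$ if it has maximum value among the clusterings of shape $|C|$. A feasible clustering is *radial* for $s$ if it has maximum value among all feasible clusterings.

For a fixed shape, maximizing the value is equivalent to minimizing the sum of squared distances from items to sites. The LSAs for $s$ are precisely the clusterings separated by a power diagram with sites $s$ (Aurenhammer et al. 1998).

A translation of $X$ does not affect the LSAs, but it may affect which of them are radial. Borgwardt et al. (2020) assume that the items sum to zero. All of our examples can be taken to satisfy this.

### 1.2 The Length of a Transition

The algorithm of Borgwardt et al. (2020) receives LSAs $C^s$ and $C^t$ for sites $s$ and $t$. It takes $\kappa^-$ and $\kappa^+$ to be the componentwise minimum and maximum of their shapes, and returns a walk in three parts. The routine AlgoLSAtoRad leads from $C^s$ to a radial clustering for $s$. Then AlgoRadToRad follows the radial clusterings for the moving sites
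$$s(\lambda)=(1-\lambda)s+\lambda t,\qquad 0\le\lambda\le1 .$$
A reversed run of AlgoLSAtoRad ends at $C^t$.

Their Theorem 2 bounds the number of clusterings in a fixed-site part by the number of feasible shapes. In their conclusion, they ask for better bounds on both routines that make use of the geometry. They also suggest that removing the three-part split or translating the data might shorten the walk.

We show that the bound for the fixed-site walk is exact in the plane when each cluster has two feasible sizes. The example is in the spirit of Klee and Minty (1972). Exponentially long ascents are familiar from other local search problems (Kaznatcheev et al. 2020). In our setting, however, the optimal value is an M-concave function of the shape, and steepest ascent is efficient for such functions (Murota 2003). We are not aware of an earlier example in which improving exchanges visit all $\binom kr$ shapes, for general $k$ and $r$, in any dimension.

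For a fixed shape, the linear walk solves a parametric assignment problem. With unrestricted costs, such problems can have $n^{\Omega(\log n)}$ breakpoints (Carstensen 1983, Mulmuley and Shah 2001, Hrubeš and Yehudayoff 2021). Writing unrestricted costs directly as inner products requires a dimension that grows with $n$.

For points in the plane, the lower bounds known to us are polynomial. Constructions for $k$-sets give $n2^{\Omega(\sqrt{\log n})}$ for two clusters (Tóth 2001). Bhattacharjee et al. (2026) recently proved the sharp bound $n(n-1)$ for matchings under rotation, and noted that diagonal weights can exceed it for $n=4$. We show that diagonal weights lead to $n^{\Omega(\log n)}$ breakpoints, which matches the form of the lower bound for unrestricted costs. The superpolynomial growth comes from the planar graphs of Gajjar and Radhakrishnan (2019). Our contribution is an exact realization of parametric flows by points in the plane, in a form that tolerates changes of the cluster sizes.

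### 1.3 Outline

In Section 2, we explain our strategy and collect the results from the literature that we use. In Section 3, we state the bounds and derive their consequences for the complete algorithm. Sections 4 and 5 contain the constructions for the fixed-site walk and the linear walk. We close with some open questions in Section 6.

## 2 The Main Strategy and Important Tools

The two walks call for different constructions. For fixed sites, we arrange that sorting the LSAs by value produces a Gray code of shapes. For moving sites, we place the sites on a grid and let one item on each grid edge record whether the edge carries flow.

### 2.1 Exchanges and Edges

The *clustering difference graph* $CDG(C,C')$ has one node for each cluster. It has an arc from $i$ to $j$ for each item in $C_i\cap C'_j$ with $i\ne j$. If its arcs form a single directed path, then $C$ and $C'$ differ by a *sequential exchange*.

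The feasible clusterings are the vertices of the *bounded-shape transportation polytope* $\mathcal T^\pm$, the convex hull of their $0/1$ assignment vectors. We need a special case of the description of its edges.

**Proposition 1 (Borgwardt and Viss 2017; see Borgwardt et al. 2020, Proposition 3).** *If $\kappa_i^+-\kappa_i^-\le1$ for all $i$, then any two feasible clusterings that differ by a sequential exchange are adjacent in $\mathcal T^\pm$.*

An iteration of AlgoLSAtoRad first moves to an adjacent vertex of $\mathcal T^\pm$ of larger value, and then replaces this vertex by an LSA of the same shape. Any improving edge may be chosen. The routine stops at a radial clustering.

### 2.2 Linear Transitions and Breakpoints

Our second bound applies to a much larger class of walks than those returned by AlgoRadToRad.

**Definition 2 (Linear Transition).** A sequence of clusterings $C^0,\dots,C^m$ is a *linear transition* from $s$ to $t$ if $C^0$ is an LSA for $s$, $C^m$ is an LSA for $t$, and any two consecutive clusterings are both LSAs for $s(\lambda)$ for some $\lambda\in[0,1]$.

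The clusterings need not be radial, a step may consist of many exchanges, and $\lambda$ may move back and forth. The complete output of the algorithm of Borgwardt et al. (2020) is a linear transition, because consecutive clusterings share a power diagram with sites on the segment from $s$ to $t$.

**Lemma 1.** *For every $\lambda\in[0,1]$, a linear transition contains an LSA for $s(\lambda)$.*

*Proof.* The set $I_j$ of all $\lambda\in[0,1]$ for which $C^j$ is an LSA is defined by linear inequalities, so it is an interval. Consecutive intervals intersect, $0\in I_0$, and $1\in I_m$. Hence their union is $[0,1]$. ∎

For a fixed shape $\kappa$, consider the convex, piecewise linear function
$$F(\lambda)=\max_{|C|=\kappa}\operatorname{val}(C,s(\lambda)),\qquad 0\le\lambda\le1 .$$
By Lemma 1, a linear transition through clusterings of shape $\kappa$ contains at least one clustering for each linear piece of $F$.

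For a $d\times d$ matrix $A$, let $\ell_A(n)$ be the largest number of pieces of $F$ when $t_i=As_i$ for all $i$. The maximum is taken over all sets of at most $n$ items in $\mathbb R^d$, all $k$, all sites $s$, and all shapes.

### 2.3 Parametric Paths and Matchings

We use the following three results.

**Proposition 2 (Gajjar and Radhakrishnan 2019, Theorem 1 and its proof).** *There is a constant $c_0>0$ such that, for every sufficiently large $\nu$, there is a simple planar acyclic digraph with at most $\nu$ vertices, two distinguished vertices $\sigma,\tau$, and arc costs that are affine in a real parameter, with the following property. At least $\nu^{c_0\log\nu}$ different $\sigma$–$\tau$ paths are each the unique shortest path for some value of the parameter.*

**Proposition 3 (Valiant 1981).** *Every planar graph with $p$ vertices and maximum degree at most four has a subdivision with $O(p^2)$ vertices that is a subgraph of the square grid $\mathbb Z^2$.*

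**Proposition 4 (Bhattacharjee et al. 2026, Theorem 2).** *For $n\ge2$ and all $a,b\in\mathbb C^n$, the convex hull of the points $\sum_j a_jb_{\pi(j)}$, over all permutations $\pi$, has at most $n(n-1)$ vertices.*

Proposition 4 is needed only for the polynomial side of the dichotomy.

## 3 The Overall Bounds

We begin with the fixed-site walk.

**Theorem 1.** *Let $k\ge3$ and $1\le r\le k-1$. Let $\kappa^-$ be a vector of $k$ positive integers, let $\kappa^+=\kappa^-+(1,\dots,1)$, and let $n=r+\sum_i\kappa_i^-$. There are $n$ distinct items in $\mathbb R^2$ with sum zero, and $k$ distinct sites, with the following properties:*

1. *Each of the $\binom kr$ feasible shapes has a unique LSA, and these LSAs have pairwise different values.*
2. *When the LSAs are listed by increasing value, consecutive ones differ by a sequential exchange of at most two items and are adjacent in $\mathcal T^\pm$.*
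3. *This list is a possible run of AlgoLSAtoRad. In particular, the routine can visit every feasible shape.*

The same behavior occurs in the complete algorithm, which derives its size bounds from the input.

**Corollary 1.** *For every even $k\ge4$, there is a planar input with $n=3k/2$ items on which each of the two fixed-site parts can consist of $\binom{k}{k/2}=\Theta(2^k/\sqrt k)$ clusterings.*

*Proof.* Apply Theorem 1 with $r=k/2$ and $\kappa^-=(1,\dots,1)$, and let $C^s$ be the first clustering of the list. Choose a permutation of the labels that exchanges its clusters of size one with those of size two. Apply it to $s$ and $C^s$ to obtain $t$ and $C^t$. The algorithm then uses the bounds $(1,\dots,1)$ and $(2,\dots,2)$, and Theorem 1 applies at both ends. ∎

The next bound does not depend on how the steps are chosen.

**Theorem 2.** *There is an absolute constant $c>0$ for which the following holds. Let $A$ be a real $2\times2$ matrix with two distinct real eigenvalues, let $k$ be sufficiently large, and let $N\ge1$ be an integer. There are $n$ distinct items in $\mathbb R^2$, distinct sites $s_1,\dots,s_k$, and a shape $\kappa$ such that, with $t_i=As_i$:*

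1. *$kN\le n\le3kN$, and $N\le\kappa_i\le5N$ for all $i$.*
2. *Every linear transition from $s$ to $t$ whose clusterings all satisfy $\big\||C|-\kappa\big\|_1<N$ contains at least $k^{c\log k}$ different clusterings.*
3. *Property 2 persists under all translations of the items, and under all sufficiently small perturbations of the items and of $s$ and $t$.*

For example, $A$ may stretch one coordinate by a factor arbitrarily close to one.

**Corollary 2.** *There are planar inputs with cluster sizes between one and five on which every run of AlgoRadToRad has $n^{\Omega(\log n)}$ steps. For every fixed $\epsilon>0$, there are planar inputs with $|C^s|=|C^t|=\kappa$ on which every linear transition has $n^{\Omega(\log n)}$ steps, even if its shapes may have $\ell_1$-distance up to $n^{1-\epsilon}$ from $\kappa$. In the second statement, the implied constant depends on $\epsilon$.*

*Proof.* Let $C^s$ and $C^t$ be LSAs of the shape $\kappa$ in Theorem 2. Then $\kappa^-=\kappa^+=\kappa$, so both are radial. For the first claim, take $N=1$. For the second, take $N=k^q$ for an integer $q>1/\epsilon$. Then $k^{q+1}\le n\le3k^{q+1}$, so $\log k=\Theta(\log n)$, and $N>n^{1-\epsilon}$ for large $k$. ∎

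Thus neither removing the three-part split nor translating the data can guarantee a linear transition of polynomial length within the prescribed size bounds.

The condition on $A$ in Theorem 2 is exactly the right one.

**Theorem 3.** *Let $A$ be a real $2\times2$ matrix. If $A$ has two distinct real eigenvalues, then $\ell_A(n)\ge n^{\Omega(\log n)}$. Otherwise, $\ell_A(n)\le n(n-1)$ for all $n\ge2$.*

With one more dimension, the locations of items and sites no longer help, up to a quadratic change of size. Let $\Phi(m)$ be the largest number of linear pieces of
$$\mu\mapsto\min_\pi\sum_{i=1}^m\big(a_{i\pi(i)}+\mu\, b_{i\pi(i)}\big)$$
over all real $m\times m$ matrices $(a_{ij})$ and $(b_{ij})$, where $\pi$ ranges over permutations.

**Theorem 4.** *For $n$ items in any dimension and any sites $s,t$, the function $F$ has at most $\Phi(n)$ pieces. Conversely, $\ell_A(5m^2+2m)\ge\Phi(m)$ for $A=\operatorname{diag}(2,1,1)$ and all $m\geq 1$.*

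## 4 A Fixed-Site Transition through All Shapes

Under the bounds of Theorem 1, a feasible shape is determined by the set $S$ of the $r$ clusters that have their larger size. Most items in our construction never move. The remaining $r$ items choose their clusters from $S$ one after another, with preferences that point alternately to the right and to the left.

**Definition 3 (Frame).** A *frame of rank $r\ge1$* is a finite set $W\subset\mathbb Z$ with distinct elements $p_1,\dots,p_r$ such that the *windows*
$$W_i=W\setminus\{p_{i+1},\dots,p_r\},\qquad 1\le i\le r,$$
satisfy $p_i=\max W_i$ for odd $i$ and $p_i=\min W_i$ for even $i$, or the same with the parities exchanged.

Let $S$ be an $r$-element subset of $W$. Its *greedy tuple* $(a_1,\dots,a_r)$ is defined by letting $a_i$ be the element of $(S\cap W_i)\setminus\{a_1,\dots,a_{i-1}\}$ closest to $p_i$. Such an element exists because $|S\cap W_i|\ge i$. It is unique because $p_i$ is an end of $W_i$.

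The *greedy order* compares two greedy tuples at the first index $i$ where they differ. The tuple whose entry is closer to $p_i$ comes later. For example, $W=\{1,\dots,5\}$ and $(p_1,p_2,p_3)=(4,1,5)$ give the list
$$215,\ 325,\ 312,\ 315,\ 435,\ 423,\ 425,\ 412,\ 413,\ 415 .$$
In Lemma 2 below, we show that consecutive tuples always describe a sequential exchange. First, we realize this order in the plane.

*Proof of Theorem 1.* Let $W=\{1,\dots,k\}$. Remove $p_r,p_{r-1},\dots,p_1$ from its two ends alternately, so that $p_i=\max W_i$ for odd $i$ and $p_i=\min W_i$ for even $i$. This gives a frame whose windows are intervals.

*The sites.* Let $\rho=k^2+2$. Set $\psi(a)=0$ for $a\in W_1$ and $\psi(p_i)=\rho^{2i}$ for $i\ge2$. The increments of $\psi$ are positive and increasing as we move away from $W_1$ in either direction. Hence $\varphi(a)=a^2+\psi(a)$ is strictly convex on $W$, and the sites
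$$s_a=(a,-\varphi(a)),\qquad a\in W,$$
are the vertices of a convex $k$-gon.

*The moving items.* For $1\le i\le r$, let $d_i=\big((-1)^{i+1},\rho^{-2i-1}\big)$. Then
$$d_i^Ts_a=(-1)^{i+1}a-\rho^{-2i-1}\varphi(a).$$
For $a\in W_i$, we have $0<\rho^{-2i-1}\varphi(a)\le(k^2+1)/\rho<1$. For $a\notin W_i$, we have $\rho^{-2i-1}\varphi(a)\ge\rho>2k+1$. This gives two properties:

- (a) On $W_i$, the number $d_i^Ts_a$ increases strictly as $a$ approaches $p_i$.
- (b) It is larger for every $a\in W_i$ than for every $a\notin W_i$.

Let $z_i=\varepsilon^id_i$. Assigning each $z_i$ to a cluster $a_i$ contributes $\sum_i\varepsilon^id_i^Ts_{a_i}$ to the value. Suppose that two tuples first differ at index $i$, and that their terms $d_i^Ts_{a_i}$ are different. For small $\varepsilon>0$, these terms decide which contribution is larger. Fix $\varepsilon\in(0,1)$ so that this holds for all of the finitely many such pairs.

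By (a) and (b), the greedy tuple of $S$ is the unique best bijection from $\{z_1,\dots,z_r\}$ to $S$. By (a), the contributions of the greedy tuples increase strictly in the greedy order.

*The fixed items.* Scale the outer normal of each edge of the $k$-gon to the length of that edge. Let $n_a$ be the sum of the two normals at $s_a$. Then
$$\sum_an_a=0\qquad\text{and}\qquad n_a^T(s_a-s_b)>0\quad\text{for all }b\ne a .$$
For each $a$, choose $\kappa_a^-$ distinct vectors $u_{a,j}$ with sum $n_a$, so close to $n_a/\kappa_a^-$ that they satisfy the same strict inequalities. Add the items
$$x_{a,j}=Tu_{a,j}-\frac1{n-r}\sum_{i=1}^rz_i .$$
The $n$ items sum to zero, and they are distinct for large $T$.

Placing $x_{a,j}$ outside cluster $a$ causes a loss that tends to infinity with $T$, while the contributions of the $z_i$ do not depend on $T$. Every feasible shape allows all $x_{a,j}$ to lie in their own clusters. So, for large $T$, every LSA of feasible shape places them there, and their total contribution is the same for all shapes.

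*The walk.* For the shape determined by $S$, the items $z_i$ fill the one remaining place in each cluster of $S$. The LSA is therefore unique and is given by the greedy tuple of $S$. The values of these LSAs increase strictly in the greedy order. This proves property 1.

By Lemma 2, consecutive LSAs differ in one of two ways. Either $z_r$ alone moves, or $z_{i+1}$ moves from $p_{i+1}$ to $b$ while $z_i$ moves from $b$ to a third cluster $b'$. Both are sequential exchanges, and Proposition 1 gives property 2.

Finally, start AlgoLSAtoRad at the first clustering of the list. Only the last clustering is radial. At any other one, the routine may take the improving edge to the next clustering. That clustering is the unique LSA of its shape, so the re-optimization leaves it unchanged. This proves property 3. ∎

It remains to establish the claim about consecutive tuples. The recursion resembles that of the revolving-door code for subsets (Nijenhuis and Wilf 1978). Here, however, the direction of preference alternates, and the order has to come from a single assignment problem.

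**Lemma 2.** *In a frame of rank $r$, the greedy order begins with $(w,p_2,\dots,p_r)$, where $w$ is the element of $W_1$ farthest from $p_1$. It ends with $(p_1,\dots,p_r)$. Each tuple other than the first arises from its predecessor by one of two operations, in which $b'$ is an element that does not occur in the predecessor:*

1. *The last entry is replaced by $b'$.*
2. *The entries $(b,p_{i+1})$ at positions $i,i+1$ are replaced by $(b',b)$.*

*Proof.* We use induction on $r$. For $r=1$, the order lists $W_1$ by decreasing distance from $p_1$, and the claim holds.

Let $r\ge2$. List $W_1$ by decreasing distance from $p_1$ as $b_1,\dots,b_h=p_1$, and set $b_0=p_2$. The sets whose greedy tuples begin with $b_j$ form the $j$-th block of the order. They are exactly the sets $\{b_j\}\cup S'$, where $S'$ is an $(r-1)$-element subset of
$$W^j=\{b_1,\dots,b_{j-1}\}\cup\{p_2,\dots,p_r\}.$$
With the distinguished elements $p_2,\dots,p_r$, this is a frame of rank $r-1$. Its windows are $W_2\cap W^j,\dots,W_r\cap W^j$. Hence the greedy tuple of $\{b_j\}\cup S'$ is $b_j$ followed by the greedy tuple of $S'$ in this frame.

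The first window of $W^j$ is $\{b_0,\dots,b_{j-1}\}$. Since $p_1$ and $p_2$ are opposite ends of $W_2$, its element farthest from $p_2$ is $b_{j-1}$. By induction, the $j$-th block runs from
$$(b_j,b_{j-1},p_3,\dots,p_r)\qquad\text{to}\qquad(b_j,p_2,p_3,\dots,p_r)$$
by operations of the two stated types. The step to the next block replaces $(b_j,p_2)$ by $(b_{j+1},b_j)$, which is of the second type. The cases $j=1$ and $j=h$ give the first and the last tuple. ∎

## 5 A Linear Transition of Superpolynomial Length

We now turn to moving sites. Consider an item near the midpoint between two neighboring sites of a grid. We will see that its displacement along the grid edge sets a constant cost, and that its displacement across the edge independently sets the rate at which this cost changes.

### 5.1 Flows as Clusterings

**Definition 4 (Grid Network).** A *grid network* in $\mathbb Z^d$ is a digraph $(V,E)$ on a finite set $V\subset\mathbb Z^d$, with integer supplies $\beta_v$ and arc costs $c_e(\mu)=a_e+\mu b_e$. Each arc joins two points at distance one, and no pair of points is joined twice. A *flow* is a vector $y\in\{0,1\}^E$ whose outflow minus inflow at each vertex $v$ equals $\beta_v$.

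Let $d\ge2$. Let $K$ be the $d\times d$ matrix with zeros on the diagonal and ones elsewhere, and let $Q_\mu=I+\mu K$. We index the clusters by $V$.

**Lemma 3.** *For every grid network that has a flow, there are $|V|+|E|$ distinct items in $\mathbb R^d$, a shape $\kappa$ with $1\le\kappa_v\le2d+1$, and an injective map $y\mapsto C(y)$ from flows to clusterings of shape $\kappa$, such that for all $\mu\in[0,\frac14]$:*

1. *The LSAs of shape $\kappa$ for the sites $(Q_\mu v)_{v\in V}$ are exactly the clusterings $C(y)$ for which $y$ has minimum cost at $\mu$.*
2. *The value of $C(y)$ for these sites is $g(\mu)-\varepsilon\sum_ec_e(\mu)y_e$, where $g$ is affine, $\varepsilon>0$, and neither depends on $y$.*

*Proof.* Place one item at each $v\in V$. For each arc $e=(u,v)$, let $\delta_e=v-u$ and place an item at
$$x_e=\frac{u+v}2-\varepsilon\Big(a_e\delta_e+\frac{b_e}{d-1}K\delta_e\Big).$$
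These items are distinct for small $\varepsilon>0$.

Write $q(z)=z^TQ_\mu z$. The smallest eigenvalue of $Q_\mu$ is $1-\mu$, so $q(z)\ge\frac34\|z\|^2$. For a clustering of shape $\kappa$, twice the value equals
$$\sum_{x\in X}q(x)+\sum_{v\in V}\kappa_v\,q(v)-D(C),\qquad\text{where}\quad D(C)=\sum_{v\in V}\sum_{x\in C_v}q(x-v).\tag{1}$$
So the LSAs of shape $\kappa$ are the minimizers of $D$.

Call a clustering *local* if the item at $v$ lies in $C_v$ for all $v$, and each $x_e$ lies in the cluster of an end of $e$. Suppose for a moment that $\varepsilon=0$. The item at $v$ contributes $0$ to $D$ in its own cluster and at least $\frac34$ in any other. The item $x_e$ contributes $\frac14$ at either end of $e$ and at least $\frac34\cdot\frac54$ anywhere else. Thus every local clustering has $D=|E|/4$, and every other clustering has $D\ge|E|/4+\frac{11}{16}$. By continuity, we can fix $\varepsilon>0$ so that every local clustering has smaller $D$ than every other clustering, for all $\mu\in[0,\frac14]$.

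The local clusterings correspond to the vectors $y\in\{0,1\}^E$. In $C(y)$, the item $x_e$ lies at the head of $e$ if $y_e=1$ and at the tail if $y_e=0$. Cluster $v$ then has size
$$1+\operatorname{outdeg}(v)-\big(\text{outflow of }y\text{ at }v\big)+\big(\text{inflow of }y\text{ at }v\big).$$
Set $\kappa_v=1+\operatorname{outdeg}(v)-\beta_v$. Then $C(y)$ has shape $\kappa$ if and only if $y$ is a flow. As a flow exists, we have $1\le\kappa_v\le2d+1$, and all LSAs of shape $\kappa$ are local.

Finally, $\|\delta_e\|=1$, $\delta_e^TK\delta_e=0$, and $\|K\delta_e\|^2=d-1$. For $e=(u,v)$, this gives the exact identity
$$q(x_e-v)-q(x_e-u)=-2\Big(x_e-\frac{u+v}2\Big)^T(\delta_e+\mu K\delta_e)=2\varepsilon(a_e+\mu b_e).$$
Hence $D(C(y))$ is an affine function of $\mu$ that does not depend on $y$, plus $2\varepsilon\sum_ec_e(\mu)y_e$. Together with (1), this proves both claims. ∎

### 5.2 Long Transitions in the Plane

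Next, we move the graphs of Proposition 2 onto the grid.

**Lemma 4.** *There is a constant $c>0$ such that, for every sufficiently large $k$ and every $\mu_0>0$, there is a grid network in $\mathbb Z^2$ with $k$ vertices and the following property. For some $L\ge k^{c\log k}$ and $\mu_1,\dots,\mu_L\in(0,\mu_0]$, the minimum-cost flow at each $\mu_j$ is unique, and these flows are pairwise different.*

*Proof.* Take the digraph $G$ of Proposition 2. After an affine change of the parameter, it has pairwise different unique shortest paths $P_1,\dots,P_L$ at values $\mu_1,\dots,\mu_L\in(0,\mu_0]$.

Fix a plane drawing of $G$. Replace each vertex of degree $p\ge4$ by a directed cycle of length $p$, and attach the incident arcs to different vertices of this cycle in their cyclic order. The result is planar, has $O(\nu)$ vertices, and has maximum degree three. Give each new arc a constant cost $\eta>0$. If $\sigma$ or $\tau$ was replaced, let one vertex of its cycle take over its role. Put supply $1$ at $\sigma$, supply $-1$ at $\tau$, and supply $0$ elsewhere.

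Since $G$ is acyclic, the new cycles are the only directed cycles. The simple $\sigma$–$\tau$ paths correspond bijectively to those of $G$, and corresponding paths differ in cost by $O(\nu\eta)$. Every flow consists of one such path and possibly some directed cycles, which have positive cost. So, for small $\eta$, the path corresponding to $P_j$ is the unique minimum-cost flow at $\mu_j$, for every $j$.

Now apply Proposition 3. Direct each subdivided arc consistently, put its cost on its first segment, and give the other segments cost zero. This preserves the flows and their costs, and yields a grid network with $O(\nu^2)$ vertices. Choose $\nu=\Theta(\sqrt k)$ so that there are at most $k$ of them, and add isolated vertices to reach exactly $k$. ∎

*Proof of Theorem 2.* We first treat the shape $\kappa$ alone, and then allow deviations from it.

*The motion.* Write the eigenvalues of $A-I$ as $\alpha\pm\gamma$ with $\gamma>0$. For $d=2$, the matrix $\alpha I+\gamma K$ has the same two eigenvalues. So there is an invertible real matrix $P$ with $(A-I)P=P(\alpha I+\gamma K)$. For sites $s_v=Pv$ and $t_v=As_v$, we obtain
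$$s_v(\lambda)=(1+\lambda\alpha)\,PQ_{\mu(\lambda)}v,\qquad\text{where}\quad\mu(\lambda)=\frac{\lambda\gamma}{1+\lambda\alpha}.$$
Choose $\lambda_0\in(0,1]$ such that $1+\lambda\alpha>0$ on $[0,\lambda_0]$ and $\mu_0=\mu(\lambda_0)\le\frac14$. Take the network of Lemma 4 for this $\mu_0$, and choose $\lambda_j\in(0,\lambda_0]$ with $\mu(\lambda_j)=\mu_j$.

Apply Lemma 3, and replace each of its items $x$ by $P^{-T}x$. Then
$$(P^{-T}x)^Ts_v(\lambda)=(1+\lambda\alpha)\,x^TQ_{\mu(\lambda)}v .$$
So, for the shape $\kappa^0$ of Lemma 3, the LSA for each $s(\lambda_j)$ is unique, and these $L$ clusterings are pairwise different. There are between $k$ and $3k$ items, because $|E|\le2k$.

*Bundles of items.* Replace each item by a *bundle* of $N$ copies, and let $\kappa=N\kappa^0$. A clustering of shape $\kappa$ defines a fractional clustering of the original items of shape $\kappa^0$, by recording the share of each bundle in each cluster. The polytope of these fractional clusterings is integral, so its unique optimal vertex for $s(\lambda_j)$ is its only optimal point. Hence there is a unique LSA $B^j$ of shape $\kappa$ for $s(\lambda_j)$, and it keeps every bundle together.

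The unique optimality of $B^1,\dots,B^L$ is a finite system of strict inequalities. We may therefore perturb the copies to make them distinct. Property 1 holds by construction.

*Other shapes.* Let $C$ be an LSA for $s(\lambda_j)$ with $\big\||C|-\kappa\big\|_1=2\Delta<N$. We claim that $CDG(B^j,C)$ is acyclic. Applying the moves of a directed cycle to $B^j$ would preserve its shape, and so would strictly lower its value. Undoing the same moves in $C$ would then strictly raise the value of $C$ and preserve its shape. This is impossible for an LSA.

In this acyclic graph, the outdegree minus the indegree of node $i$ is $\kappa_i-|C_i|$. Thus its arcs decompose into $\Delta$ directed paths, and each path leaves a given node at most once. So at most $\Delta<N/2$ items leave any cluster of $B^j$. In particular, more than half of each bundle lies in the same cluster in $C$ as in $B^j$. We can therefore recover $B^j$ from $C$ by a majority vote in each bundle.

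By Lemma 1, a linear transition as in property 2 contains such a clustering $C$ for every $j$. The $B^j$ are pairwise different, so these $L$ clusterings are pairwise different, too. This proves property 2.

The argument only used that $B^j$ is the unique LSA of shape $\kappa$ for $s(\lambda_j)$. This is unaffected by translations of the items and by sufficiently small perturbations, which gives property 3. ∎

The plane is the smallest dimension in which such an example exists. On a line, an optimal clustering of a fixed shape is determined by the order of the sites. This order changes at most $\binom k2$ times during a linear motion.

### 5.3 Other Motions and Dimension Three

*Proof of Theorem 3.* Suppose that $A$ has two distinct real eigenvalues. Take $N=1$ and $k=\lfloor n/3\rfloor$ in the proof of Theorem 2. The clusterings $B^j$ are unique optima, so they define $L\geq n^{\Omega(\log n)}$ different pieces of $F$.

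Suppose next that $A$ has non-real eigenvalues. Identify $\mathbb R^2$ with $\mathbb C$. There is an invertible real matrix $P$ such that $P^{-1}AP$ is multiplication by a complex number $\omega$. Let $a_1,a_2,\dots$ be the complex numbers $P^Tx$ for $x\in X$. Let $b_1,b_2,\dots$ be the numbers $P^{-1}s_i$, each listed $\kappa_i$ times. Then
$$F(\lambda)=\max_\pi\ \operatorname{Re}\Big((1-\lambda+\lambda\omega)\sum_j\overline{a_j}\,b_{\pi(j)}\Big).$$
It suffices to take the maximum over the vertices of the polygon in Proposition 4. So $F$ has at most $n(n-1)$ pieces.

Finally, a matrix $A$ with a repeated eigenvalue is a limit of matrices with non-real eigenvalues. Fix the items, the sites $s$, and the shape. For each approximating matrix, some set of at most $n(n-1)$ clusterings attains the maximum for all $\lambda$. There are finitely many such sets, so one of them works along a subsequence. By continuity, it also works for $A$. ∎

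For $A=\operatorname{diag}(2,1)$, repeating the sites as in this proof gives a statement about matchings. There are planar points $x_1,\dots,x_n$ and $y_1,\dots,y_n$, for infinitely many $n$, such that the polygon
$$\operatorname{conv}\Big\{\Big(\sum_jx_{j,1}\,y_{\pi(j),1},\ \sum_jx_{j,2}\,y_{\pi(j),2}\Big):\pi\text{ a permutation}\Big\}$$
has $n^{\Omega(\log n)}$ vertices. Indeed, $F(\lambda)$ is its support function in direction $(1+\lambda,1)$. Thus Proposition 4 has no polynomial analogue for diagonal weights.

*Proof of Theorem 4.* If we list each site $\kappa_i$ times, then $-F$ becomes the optimal value of an $n\times n$ parametric assignment problem. This gives the upper bound.

For the converse, take an $m\times m$ problem with $\Phi(m)$ pieces. After an affine change of the parameter, all of its breakpoints lie in $(0,\frac14)$. We build a grid network in $\mathbb Z^3$ from three groups of arcs, for $1\le i,j\le m$:

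- Row $i$ is the path $(0,i,0)\to(1,i,0)\to\dots\to(m,i,0)$, with cost zero and supply $1$ at its first vertex.
- Column $j$ is the path $(j,1,1)\to(j,2,1)\to\dots\to(j,m+1,1)$, with cost zero and supply $-1$ at its last vertex.
- The vertical arc $(j,i,0)\to(j,i,1)$ has cost $a_{ij}+\mu b_{ij}$.

All other supplies are zero. A flow uses exactly one vertical arc from each row and exactly one into each column. Conversely, each such choice extends to a unique flow. So flows correspond to permutations, with the same costs. The network has $2m(m+1)$ vertices and $3m^2$ arcs, and Lemma 3 yields $5m^2+2m$ items.

Let $s_v=v$ and $t_v=A'v$, where $A'=I+\frac13(I+K)$. The matrix $A'$ is symmetric with eigenvalues $2,1,1$, so an orthogonal change of coordinates turns it into $\operatorname{diag}(2,1,1)$. We have $s_v(\lambda)=(1+\lambda/3)\,Q_\mu v$, where $\mu=\lambda/(3+\lambda)$ increases from $0$ to $\frac14$. By Lemma 3,
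$$F(\lambda)=\Big(1+\frac\lambda3\Big)\Big(g(\mu)-\varepsilon\min_\pi\sum_i\big(a_{i\pi(i)}+\mu\, b_{i\pi(i)}\big)\Big).$$
Multiplication by $1+\lambda/3$ turns different affine functions of $\mu$ into different affine functions of $\lambda$. Hence $F$ has $\Phi(m)$ pieces. ∎

## 6 Conclusion

We showed that neither walk in the algorithm of Borgwardt et al. (2020) has polynomial length in the worst case, already for planar data. The two obstacles are of different kinds, and they lead to different questions.

First, Theorem 1 relies on a poor choice of improving edges. By Lemma 2, the first clustering of our list is even adjacent to the last one. For clusters with two feasible sizes, any improvement on the number of shapes must therefore restrict the choice of edges or the input. We do not know the worst-case length for a fixed number of clusters with wide ranges of sizes.

Second, Theorem 2 holds for every choice of steps, but only for transitions whose sites stay on the segment from $s$ to $t$ and whose shapes stay close to $\kappa$. It does not cover other motions of the sites. It also leaves open whether a constant relative slack in each cluster size guarantees a linear transition of polynomial length.

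Finally, we proved no matching upper bound for the linear walk in the plane. By Theorem 4, a quasi-polynomial bound in three dimensions would give one for all parametric assignment problems. That reduction uses the third dimension to let rows and columns cross, so the planar case may be easier.
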